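\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\rW}{\mathrm{W}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ol}{\overline}

\begin{document}
\pagestyle{plain}

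\title{Secure and Private Subset Retrieval Against a Dishonest User: Capacity Asymptotics and a Convexity Dichotomy for Large Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Secure and Private Structured-Subset Retrieval (SPSSR), a user obtains one set from a family of permitted $D$-subsets of $K$ replicated messages, hides its choice from each of $N$ servers, and learns nothing else. For a user who follows the protocol, Issa and Heidarzadeh showed that the capacity is $1-1/N$ for every family with empty intersection. This work studies one-round schemes that \emph{enforce} the family: whatever queries are sent, the answers may depend on only one permitted set. We allow any $T$ servers to collude and write $\nu=N/T$. For the family of all $D$-subsets, with $\nu\ge 8$, $D\ge N^5$, and $K\ge 3D$, we show that the capacity is $1-(2\ln\nu+O(1))/\nu$. The converse holds for linear and nonlinear schemes, and for every family containing three disjoint sets. We then consider families that prescribe the proportions of the demand drawn from a fixed number of large message classes. For large $D$, the same formula holds if the closed set of permitted proportions is convex. Otherwise, the capacity is bounded away from $1$, however many servers are used. The rate counts only the download. The queries and shared randomness of our schemes are finite, but we do not bound their size.
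\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user read from a replicated database without telling the servers what is being read~\cite{CGKS,SJ17}. Symmetric PIR (SPIR) also protects the database, by denying the user any information beyond its demand~\cite{GIKM}. The capacity of either problem is the supremum of the ratio of desired data to downloaded data. For SPIR with $N$ servers it equals $1-1/N$~\cite{SJ19}, and it equals $1-T/N$ when any $T$ servers may collude~\cite{WS19}.

The value $1-1/N$ persists in Symmetric Multi-message PIR (SMPIR), where the demand is any $D$ of the $K$ messages~\cite{WBU}. Issa and Heidarzadeh~\cite{IH} recently asked what changes if the demand is confined to a given family of $D$-subsets, a problem they call Secure and Private Structured-Subset Retrieval (SPSSR). Without database security, such structure can raise the rate~\cite{PSSR}. With it, they proved that the capacity is $1-1/N$ for every family with empty intersection.

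These capacity results protect the database only from a user who generates its queries as instructed. In the scheme of~\cite{IH}, a user who flips other query entries can obtain any $D$ messages, whether or not they form a permitted set, or can obtain combinations involving all $K$ messages. A demand family, however, often expresses what the user is \emph{allowed} to read, such as a paid quota of records or a conflict-of-interest rule. The original definition of SPIR~\cite{GIKM} accordingly requires security for arbitrary queries.

Schemes meeting this stronger definition are built in~\cite{GIKM} from conditional disclosure of secrets, a primitive that has constant rate for very long secrets~\cite{AA}. For retrieving one bit from two servers, the total communication was recently reduced to $2^{O((\log\log K)^2)}$~\cite{BPP}. The danger of a user who sends inconsistent requests to different servers is also well known in distributed oblivious transfer~\cite{NP,BDDS}. Retrieval of a permitted subset is called generalized oblivious transfer~\cite{IK}, and it has distributed protocols in which the servers jointly validate the request~\cite{BT}. To our knowledge, these works do not determine the multi-message rate when the servers cannot communicate.

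This leaves the following question: how much download does it cost to enforce a demand family, and does the cost depend on the family?

This work answers the question for one-round schemes with large demands. Let $\nu=N/T\ge8$. For SMPIR with $D\ge N^5$ and $K\ge3D$, we show that the capacity is
\[
1-\frac{2\ln\nu+O(1)}{\nu}.
\]
Thus, rates close to $1$ remain possible against a dishonest user, but the gap to $1$ grows by a factor of $2\ln\nu+O(1)$. For families that prescribe the proportions of the demand drawn from a fixed number of large classes, we prove a dichotomy for large $D$. Convex rules have the capacity above, whereas non-convex rules lose a constant fraction of the rate for every $N$.

The converse uses an attack that joins three honest query tuples along two queries that need not be sent. It forces the masks of the answers to carry fresh entropy at every scale, and summing over the scales gives the logarithm. For achievability, we use a theorem of Herwig and Lascar~\cite{HL} on free groups to build a query system in which every attack reduces to joining honest tuples along a tree. A layered secret sharing scheme then keeps every such tree within the permitted budget.

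\section{Problem Setup}

We follow the notation of~\cite{IH}. We write $[i:j]$ for $\{i,\dots,j\}$, use bold symbols for random messages, answers, and keys, and use a bar for the complement of a set of messages or servers.

Each of $N$ servers stores $\bX=(\bX_1,\dots,\bX_K)$, where the messages are independent and uniform over $\FF_q^L$. The servers do not communicate. They share a finite-valued random variable $\bS$, independent of $\bX$ and hidden from the user. Entropy is measured in units of one message, so that $H(\bX_i)=1$. The \emph{demand family} $\cF$ is a nonempty collection of $D$-subsets of $[1:K]$. We fix $1\le T<N$ and let $\nu\coloneqq N/T$.

A scheme gives each server $n$ a finite query set $\cQ_n$. On receiving $\rQ_n\in\cQ_n$, the server returns an answer $\bA_n(\rQ_n)$ that is a function of $(\rQ_n,\bX,\bS)$. It ignores any other input. For a fixed tuple $\rQ\in\cQ_1\times\dots\times\cQ_N$, let $\bA(\rQ)$ be the list of the $N$ answers. An honest user with demand $\rW\in\cF$ draws $\rQ$ from a distribution $P_{\rW}$, independently of $(\bX,\bS)$. The tuples in the support of $P_{\rW}$ are \emph{honest for $\rW$}.

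We impose three conditions.
\begin{itemize}
\item \emph{Correctness:} $H(\bX_{\rW}|\bA(\rQ))=0$ whenever $\rQ$ is honest for $\rW$.
\item \emph{Privacy:} the joint distribution under $P_{\rW}$ of the queries to any $T$ servers does not depend on $\rW$.
\item \emph{Security:} for \emph{every} $\rQ\in\cQ_1\times\dots\times\cQ_N$, there is a set $\rW\in\cF$ such that
\begin{equation}\label{eq:security}
I(\bX_{\ol{\rW}};\bA(\rQ)\,|\,\bX_{\rW})=0.
\end{equation}
\end{itemize}
Condition~\eqref{eq:security} is the data-privacy requirement of~\cite{GIKM}, with permitted sets in place of single indices. On honest tuples, it reduces to the security condition of~\cite{IH}.

The \emph{rate} of a scheme is
\[
R\coloneqq\frac{D}{\EE_{\rQ\sim P_{\rW}}\sum_{n=1}^N H(\bA_n(\rQ_n))},
\]
which does not depend on $\rW$ by privacy. The \emph{capacity} $C$ is the supremum of $R$ over all schemes and all $L$. Schemes may be nonlinear, and answer lengths may vary with the server and the query.

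Finally, we define a class of structured families. Partition $[1:K]$ into classes $\rK_1,\dots,\rK_m$, each of size at least $3D$. A \emph{policy} is a nonempty closed set $\cP$ of probability vectors in $\mathbb{R}^m$. The family $\cF(\cP)$ consists of all $D$-sets $\rW$ for which some $p\in\cP$ satisfies
\[
\big|\,|\rW\cap\rK_c|-Dp_c\big|<1,\qquad\forall c\in[1:m].
\]
We then say that $\rW$ \emph{rounds} $p$. Every $p\in\cP$ is rounded by three pairwise disjoint sets.

\section{Main Results}

This section states a general converse, a matching achievability result for SMPIR, and the dichotomy for policies.

\begin{theorem}\label{thm:conv}
If $\cF$ contains three pairwise disjoint sets, then, with $N'\coloneqq\lceil N/T\rceil$,
\begin{equation}\label{eq:conv}
\frac1C\ \ge\ 1+\frac{2}{N'}\ln\frac{N'}{168}.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:conv}. It holds for every $D$ and $L$, and it uses security only through the fact that no query tuple yields answers depending on more than $D$ messages.

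\begin{theorem}\label{thm:full}
Let $\cF$ consist of all $D$-subsets, with $\nu\ge8$ and $D\ge N^5$. There is a linear scheme with $L=\lceil\log_qN\rceil$ and equal answer lengths such that
\begin{equation}\label{eq:ach}
\frac1R\ \le\ 1+\frac{2\ln\nu+64}{\nu}.
\end{equation}
Consequently, if also $K\ge3D$, then
\begin{equation}\label{eq:cap}
C=1-\frac{2\ln\nu+O(1)}{\nu},
\end{equation}
where the $O(1)$ term is bounded by an absolute constant.
\end{theorem}

The scheme is given in Section~\ref{sec:ach}. Equation~\eqref{eq:cap} follows from~\eqref{eq:conv} and~\eqref{eq:ach}, because $\nu\le N'<\nu+1$ and $(\ln\nu)^2/\nu$ is bounded.

\begin{theorem}\label{thm:policy}
Let $\cF=\cF(\cP)$ for a policy $\cP$ on $m$ classes, each of size at least $3D$.
\begin{itemize}
\item[(i)] If $\cP$ is convex, $\nu\ge8$, and $D\ge mN^7$, then~\eqref{eq:cap} holds.
\item[(ii)] If $\cP$ is not convex, choose two of its points whose midpoint is at $\ell_\infty$-distance $\gamma>0$ from $\cP$. Then, for all $N$ and $T$ and all $D\ge(6m/\gamma)^2$,
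\[
\frac1C\ \ge\ 1+\Big(\frac{\gamma}{14m}\Big)^3.
\]
\end{itemize}
\end{theorem}

The two points in~(ii) exist because a closed set containing all its midpoints is convex. Part~(i) is proved in Section~\ref{sec:convex}, and part~(ii) in Section~\ref{sec:nonconvex}.

\begin{remark}\normalfont
For an honest user, a scheme for a family also serves every subfamily, so restricting the demands cannot lower the capacity. Here it can, because the restriction must be enforced. For example, take records from two hospitals and let $D$ be large. The rule ``at most $70\%$ from either hospital'' is convex, and can be enforced at a rate tending to $1$ as $\nu$ grows. The rule ``all from the same hospital, of the user's choice'' cannot.
\end{remark}

\begin{remark}\normalfont
A scheme may ignore some of the servers. Hence, for fixed $T$, Theorem~\ref{thm:full} shows that the SMPIR capacity tends to $1$ whenever $N$ and $D$ both grow, at any relative speed. We have not optimized the constants or the exponents of $N$.
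\end{remark}

\section{Converse Proofs}

We first introduce a measure of what the user sees. For a list $\bY$ of answers to fixed queries and a set $\rU\subseteq[1:K]$, define
\begin{align*}
\varphi_{\bY}(\rU)&\coloneqq I(\bX_{\rU};\bY|\bX_{\ol{\rU}}),\\
\sigma(\bY)&\coloneqq\{i:\varphi_{\bY}(\{i\})>0\}.
\end{align*}
We say that $\bY$ \emph{exposes} the messages in $\sigma(\bY)$. These are the coordinates of $x$ on which the distribution of $\bY$ given $\bX=x$ depends. When a query tuple is fixed and $\cS$ is a set of servers, we write $\varphi_{\cS}$ and $\sigma(\cS)$ for $\varphi_{\bA_{\cS}}$ and $\sigma(\bA_{\cS})$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(a)] For any lists $\bY,\bY'$,
\begin{multline}\label{eq:incr}
\varphi_{\bY,\bY'}(\rU)-\varphi_{\bY}(\rU)\\
=H(\bY'|\bY,\bX_{\ol{\rU}})-H(\bY'|\bY,\bX)\ge0.
\end{multline}
\item[(b)] The function $\varphi_{\bY}$ is monotone and subadditive, and $\varphi_{\bY}(\rU)\le|\rU\cap\sigma(\bY)|$.
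\item[(c)] Condition~\eqref{eq:security} is equivalent to $\sigma(\bA(\rQ))\subseteq\rW$.
\item[(d)] In a correct and secure scheme, if $\bA$ answers a tuple that is honest for $\rW$, then $\sigma(\bA)=\rW$, $\varphi_{\bA}(\rU)=|\rU|$ for all $\rU\subseteq\rW$, and $H(\bA|\bX)\le\sum_nH(\bA_n)-D$.
\end{itemize}
\end{lemma}

\begin{proof}
Both differences in~\eqref{eq:incr} equal $I(\bX_{\rU};\bY'|\bY,\bX_{\ol{\rU}})$. For~(b), let $\rU,\rU'$ be disjoint and let $\rV$ be the complement of their union. The chain rule gives
\[
\varphi_{\bY}(\rU\cup\rU')=I(\bX_{\rU};\bY|\bX_{\rV})+\varphi_{\bY}(\rU').
\]
The first term on the right is at most $I(\bX_{\rU};\bY,\bX_{\rU'}|\bX_{\rV})$, which equals $\varphi_{\bY}(\rU)$ since the messages are independent. This proves monotonicity and subadditivity. Splitting $\rU$ into singletons gives the last claim of~(b), and~(c) follows from~(b).

For~(d), correctness gives $\varphi_{\bA}(\rU)=|\rU|$ for $\rU\subseteq\rW$. Hence $\sigma(\bA)\supseteq\rW$, with equality by~(c). Correctness also gives $I(\bX;\bA)\ge D$, which implies the last claim.
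\end{proof}

We will often use the following case of~\eqref{eq:incr}. If $(\bY,\bY')$ exposes no message of $\rU$, then
\begin{equation}\label{eq:free}
H(\bY'|\bY,\bX_{\ol{\rU}})=H(\bY'|\bY,\bX).
\end{equation}

\subsection{Upper Bounding the Achievable Rate}\label{sec:conv}

Partition the servers into $N'$ groups of size at most $T$, and regard each group as one server. The resulting scheme is correct, secure, and private against single servers, and its rate is no smaller. It therefore suffices to prove Theorem~\ref{thm:conv} for $T=1$. We may assume $N>168$, since $R\le1$.

Fix three pairwise disjoint members of $\cF$. In the \emph{reference experiment}, $\rW$ is uniform among them and $\rQ\sim P_{\rW}$. Any servers or sets of servers are drawn independently of $(\rW,\rQ)$, uniformly subject to the stated sizes and inclusions. Entropies are computed for each fixed outcome, and $\EE$ averages over the outcomes. Define
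\[
\delta_k\coloneqq\EE\,H(\bA_n|\bA_{\cS\setminus n},\bX),\qquad n\in\cS,\ |\cS|=k.
\]
The sequence $\delta_k$ is non-increasing. By the chain rule and Lemma~\ref{lem:basic}(d),
\begin{equation}\label{eq:area}
\sum_{k=1}^N\delta_k=\EE\,H(\bA|\bX)\le\frac DR-D.
\end{equation}
This plays the role of the area theorem for erasure codes~\cite{AKB}. Let
\[
u\coloneqq D/N,\qquad M\coloneqq\lfloor N/8\rfloor,\qquad\delta\coloneqq\delta_M.
\]
Our goal is to show that $\delta_k$ is at least about $2u/k$. We need four lemmas. The first concerns a single honest tuple.

\begin{lemma}\label{lem:local}
Fix a tuple that is honest for $\rW$.
\begin{itemize}
\item[(a)] If $n\in\cS\subseteq\cR$ and $\rU\cap\sigma(\cR\setminus n)=\emptyset$, then
\begin{multline*}
\varphi_{\cR}(\rU)\le\varphi_{\cS}(\rU)+H(\bA_n|\bA_{\cS\setminus n},\bX)\\
-H(\bA_n|\bA_{\cR\setminus n},\bX).
\end{multline*}
\item[(b)] Let $\cZ\subsetneq[1:N]$ and $\rB=\rW\setminus\sigma(\cZ)$. If $\cJ$ is a uniformly random $h$-subset of $\ol{\cZ}$, then
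\[
\EE_{\cJ}\,\varphi_{\cZ\cup\cJ}(\rB)\ge\frac{h|\rB|}{|\ol{\cZ}|}-\EE_{\cJ}\,H(\bA_{\cJ}|\bA_{\cZ},\bX).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In~(a), both $\varphi_{\cR\setminus n}(\rU)$ and $\varphi_{\cS\setminus n}(\rU)$ vanish. By~\eqref{eq:incr}, the claim is thus equivalent to
\[
H(\bA_n|\bA_{\cR\setminus n},\bX_{\ol{\rU}})\le H(\bA_n|\bA_{\cS\setminus n},\bX_{\ol{\rU}}),
\]
which holds since $\cS\subseteq\cR$.

In~(b), $\varphi_{\cZ}(\rB)=0$ and $\varphi_{[1:N]}(\rB)=|\rB|$, so~\eqref{eq:incr} gives $H(\bA_{\ol{\cZ}}|\bA_{\cZ},\bX_{\ol{\rB}})\ge|\rB|$. By Han's inequality~\cite{Han}, the average of $H(\bA_{\cJ}|\bA_{\cZ},\bX_{\ol{\rB}})$ is at least $h/|\ol{\cZ}|$ times this joint entropy. Applying~\eqref{eq:incr} again proves the claim.
\end{proof}

For a set $\cS$ of servers, let $\rB(\cS)\coloneqq\rW\setminus\sigma(\ol{\cS})$ be the demand messages that are not exposed when the answers of $\cS$ are withheld. This set grows with $\cS$.

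\begin{lemma}\label{lem:hidden}
If $|\cS|=j\in[1:2M]$, then
\[
\EE|\sigma(\cS)|\le\EE|\rB(\cS)|\le j(u+2\delta).
\]
\end{lemma}

\begin{proof}
Draw a random ordered pair of distinct demands from the three, and an honest tuple for each. Send the first tuple to $\cS$ and the second to $\ol{\cS}$. The two parts expose disjoint sets, whose total size is at most $D$. Hence $\EE|\sigma(\cS)|+\EE|\sigma(\ol{\cS})|\le D$, which is the first inequality.

Next, let $\cS'$ be disjoint from $\cS$ and of size $\lfloor N/2\rfloor$, and let $\cZ$ be the remaining servers, so that $|\cZ|\ge M$. For $\rU=\rB(\cS)\cap\rB(\cS')$,
\begin{align*}
|\rU|&=\varphi_{[1:N]}(\rU)-\varphi_{\ol{\cS}}(\rU)\\
&\le H(\bA_{\cS}|\bA_{\cZ},\bX_{\ol{\rU}})=H(\bA_{\cS}|\bA_{\cZ},\bX).
\end{align*}
The inequality follows from~\eqref{eq:incr} and $\cZ\subseteq\ol{\cS}$. The last equality follows from~\eqref{eq:free}, since $\cS\cup\cZ=\ol{\cS'}$. Thus,
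\begin{equation}\label{eq:overlap}
\EE|\rB(\cS)\cap\rB(\cS')|\le j\delta.
\end{equation}

Now arrange the servers on a cycle in uniformly random order, and let $\cS$ range over its $N$ arcs of length $j$. Let $\cS'$ and $\cS''$ be the first and last $\lfloor N/2\rfloor$ servers of the path $\ol{\cS}$. Every arc of length $j$ that is disjoint from $\cS$ lies in $\cS'$ or in $\cS''$. Therefore, for a fixed message $i$, the arcs $\cS$ with $i\in\rB(\cS)\setminus(\rB(\cS')\cup\rB(\cS''))$ pairwise intersect. By Katona's lemma~\cite{Kat}, a pairwise intersecting family of arcs of length $j\le N/2$ has at most $j$ members. Summing over $i\in\rW$ gives
\begin{multline*}
\sum_{\cS}|\rB(\cS)|\le jD+\sum_{\cS}|\rB(\cS)\cap\rB(\cS')|\\
+\sum_{\cS}|\rB(\cS)\cap\rB(\cS'')|.
\end{multline*}
Take expectations, apply~\eqref{eq:overlap}, and divide by $N$.
\end{proof}

The third lemma attributes about $u$ messages to an average server. For $n\in\cR$, let $\rV_n(\cR)$ be the set of messages in $\rW$ that are not exposed by $\cR\setminus n$, but are exposed by $\cR\setminus n'$ for every $n'\in\cR\setminus n$. For fixed $\cR$, these sets are pairwise disjoint.

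\begin{lemma}\label{lem:home}
There is $r\in[M+1:2M]$ such that, for $|\cR|=r$ and $n\in\cR$,
\[
\EE\,\varphi_{\cR}(\rV_n(\cR))\ge u-4\delta.
\]
\end{lemma}

\begin{proof}
The $M$ differences $\delta_{r-1}-\delta_r$ with $r\in[M+1:2M]$ sum to at most $\delta$. Choose $r$ with $\delta_{r-1}-\delta_r\le\delta/M$, and let $\rB=\rW\setminus\sigma(\cR\setminus n)$. By Lemma~\ref{lem:local}(b) with $h=1$ and Lemma~\ref{lem:hidden},
\[
\EE\,\varphi_{\cR}(\rB)\ge\frac{D-(r-1)(u+2\delta)}{N-r+1}-\delta_r\ge u-2\delta,
\]
where we used $r-1\le N/4$ and $\delta_r\le\delta$.

The set $\rB$ is the union of $\rV_n(\cR)$ and the $r-1$ sets $\rB\setminus\sigma(\cR\setminus n')$ with $n'\in\cR\setminus n$. Lemma~\ref{lem:local}(a) with $\cS=\cR\setminus n'$ gives
\[
\EE\,\varphi_{\cR}(\rB\setminus\sigma(\cR\setminus n'))\le\delta_{r-1}-\delta_r\le\delta/M.
\]
These $r-1$ sets thus contribute at most $2\delta$ in total, and the claim follows from subadditivity.
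\end{proof}

The fourth lemma contains the attack.

\begin{lemma}\label{lem:attack}
For every $k\in[1:M]$,
\[
\delta_k\ge\frac{2u}{k+2}-6\delta.
\]
\end{lemma}

\begin{proof}
Draw disjoint $k$-sets of servers $\cJ_1,\cJ_2$, and servers $n_1\in\cJ_2$ and $n_2\in\cJ_1$, uniformly at random. Let $\cZ$ be the complement of $\cJ_1\cup\cJ_2$. Independently, put the three demands in a uniformly random order $\rW^0,\rW^1,\rW^2$.

Draw $\rQ^0\sim P_{\rW^0}$. For $\ell=1,2$, draw $\rQ^\ell$ from $P_{\rW^\ell}$ conditioned on $\rQ^\ell_{n_\ell}=\rQ^0_{n_\ell}$. By privacy, this is well defined, and each pair $(\rW^\ell,\rQ^\ell)$ has the reference distribution and is independent of the choice of servers. Write $\bA^\ell=\bA(\rQ^\ell)$.

The user sends $\rQ^0$ to $\cZ$, $\rQ^1$ to $\cJ_1$, and $\rQ^2$ to $\cJ_2$, and receives
\[
\bY=(\bA^0_{\cZ},\bA^1_{\cJ_1},\bA^2_{\cJ_2}).
\]
The two answers $\bG_\ell\coloneqq\bA^0_{n_\ell}=\bA^\ell_{n_\ell}$ are not requested, but they tie the three parts of $\bY$ together. We count the exposed messages of each demand.

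\emph{The demand $\rW^0$.} Let $\rB=\rW^0\setminus\sigma(\bA^0_{\cZ})$. Then
\begin{align*}
\varphi_{\bY}(\rB)&\ge\varphi_{\bY,\bG_1,\bG_2}(\rB)-H(\bG_1,\bG_2|\bY,\bX_{\ol{\rB}})\\
&\ge\varphi_{\bA^0_{\cZ},\bG_1,\bG_2}(\rB)-\sum_{\ell=1}^2H(\bG_\ell|\bA^\ell_{\cJ_\ell},\bX).
\end{align*}
The first step follows from~\eqref{eq:incr}. The second uses~\eqref{eq:free}, which applies because $\bA^\ell$ exposes only $\rW^\ell$.

Given $\cZ$ and $(\rW^0,\rQ^0)$, the set $\{n_1,n_2\}$ is a uniform pair in $\ol{\cZ}$. Since $|\cZ|\ge M$, Lemma~\ref{lem:local}(b) with $h=2$ yields
\[
\EE\,\varphi_{\bY}(\rB)\ge\EE|\rB|/k-2\delta-2\delta_{k+1}.
\]
By Lemma~\ref{lem:basic}(b), at most $|\rB|-\varphi_{\bY}(\rB)$ messages of $\rW^0$ are not exposed by $\bY$. By Lemma~\ref{lem:hidden}, $\EE|\rB|\le2k(u+2\delta)$. Hence,
\begin{equation}\label{eq:center}
\EE|\rW^0\setminus\sigma(\bY)|\le2(k-1)(u+2\delta)+2\delta+2\delta_k.
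\end{equation}

\emph{The demands $\rW^1$ and $\rW^2$.} Fix $\ell\in\{1,2\}$, and let $\varphi_{\cR}$, $\varphi_{\cS}$, and $\rV_n$ refer to the tuple $\rQ^\ell$. Extend $\cJ_\ell\cup\{n_\ell\}$ uniformly at random to a set $\cR$ of the size $r$ given by Lemma~\ref{lem:home}. For $n\in\cJ_\ell\cup\{n_\ell\}$, let $\rU_n=\rV_n(\cR)\setminus\sigma(\bY)$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:count}
|\rV_n(\cR)\cap\sigma(\bY)|\ge\varphi_{\cR}(\rV_n(\cR))-\varphi_{\cR}(\rU_n).
\end{equation}

For $n\in\cJ_\ell$, apply Lemma~\ref{lem:local}(a) with $\cS=\cJ_\ell$. Since $\bA^\ell_{\cJ_\ell}$ is part of $\bY$, we have $\varphi_{\cS}(\rU_n)=0$, and so $\EE\,\varphi_{\cR}(\rU_n)\le\delta_k$.

For $n=n_\ell$, take $\cS=\cJ_\ell\cup\{n_\ell\}$. Since $\varphi_{\bY}(\rU_n)=0$ and $\bA^0$ exposes only $\rW^0$, equations~\eqref{eq:incr} and~\eqref{eq:free} give
\begin{align*}
\varphi_{\cS}(\rU_n)&\le\varphi_{\bY,\bG_\ell}(\rU_n)\\
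&\le H(\bG_\ell|\bA^0_{\cZ},\bX_{\ol{\rU_n}})=H(\bG_\ell|\bA^0_{\cZ},\bX).
\end{align*}
The last term has mean at most $\delta$. By Lemma~\ref{lem:local}(a), $\EE\,\varphi_{\cR}(\rU_n)\le\delta+\delta_{k+1}\le\delta+\delta_k$.

Summing~\eqref{eq:count} over these $k+1$ disjoint sets and using Lemma~\ref{lem:home}, we obtain
\begin{equation}\label{eq:leaf}
\EE|\rW^\ell\cap\sigma(\bY)|\ge(k+1)(u-4\delta-\delta_k)-\delta.
\end{equation}

\emph{Combining the counts.} By security, $|\sigma(\bY)|\le D=|\rW^0|$. The exposed messages of $\rW^1\cup\rW^2$ therefore cannot outnumber the unexposed messages of $\rW^0$. Comparing twice~\eqref{eq:leaf} with~\eqref{eq:center} gives
\[
(k+2)\delta_k\ge2u-(6k+4)\delta,
\]
which implies the claim.
\end{proof}

We now prove Theorem~\ref{thm:conv}. Let $\kappa=\lfloor M/7\rfloor=\lfloor N/56\rfloor$. In~\eqref{eq:area}, use Lemma~\ref{lem:attack} for $k\le\kappa$, and use $\delta_k\ge\delta$ for $\kappa<k\le M$. This gives
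\begin{align*}
\frac DR-D&\ge\sum_{k=1}^{\kappa}\frac{2u}{k+2}+(M-7\kappa)\delta\\
&\ge2u\ln\frac{\kappa+3}{3}\ \ge\ \frac{2D}{N}\ln\frac{N}{168}.
\end{align*}
Dividing by $D$ yields~\eqref{eq:conv}.

\subsection{Upper Bounding the Rate for Non-Convex Policies}\label{sec:nonconvex}

The next lemma applies to arbitrary families. It shows that, at a rate near $1$, the user can expose about half of each of two demands, in every class at once.

\begin{lemma}\label{lem:half}
Suppose that $\cF$ has a scheme with $1/R\le1+\varepsilon$, where $0<\varepsilon\le1$. For any disjoint $\rW,\rW'\in\cF$ and any partition $\rK_1,\dots,\rK_m$ of $[1:K]$, there is $\rW''\in\cF$ such that, for all $c$,
\[
|\rW''\cap\rK_c|\ge\tfrac12|(\rW\cup\rW')\cap\rK_c|-7\varepsilon^{1/3}D-\sqrt D.
\]
\end{lemma}

\begin{proof}
Choose tuples $\rQ$ and $\rQ'$, honest for $\rW$ and $\rW'$, whose answers $\bA$ and $\bA'$ each have individual entropies summing to at most $(1+\varepsilon)D$. By Lemma~\ref{lem:basic}(d), $H(\bA|\bX)\le\varepsilon D$. By privacy, each $\rQ_n$ also occurs in a tuple that is honest for $\rW'$. Hence $\sigma(\bA_n)\subseteq\rW\cap\rW'=\emptyset$, as in~\cite[Lemma~3]{IH}, and so $H(\bA_n)=H(\bA_n|\bX)\le\varepsilon D$. The same bounds hold for $\bA'$.

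Give server $n$ the weight $H(\bA_n)+H(\bA'_n)\le2\varepsilon D$. The total weight is at most $4D$. Form groups of servers greedily, closing a group once its weight reaches $\varepsilon^{2/3}D$. This produces at most $5\varepsilon^{-2/3}$ groups, each of weight at most $\lambda\coloneqq\lceil3\varepsilon^{2/3}D\rceil$.

Let $\rU\subseteq\rW$, and suppose that exactly $b$ groups expose some message of $\rU$ under $\rQ$. By~\eqref{eq:free}, every other group $\cS$ has $H(\bA_{\cS}|\bX_{\ol{\rU}})=H(\bA_{\cS}|\bX)\le\varepsilon D$. Therefore,
\[
|\rU|=\varphi_{\bA}(\rU)\le H(\bA|\bX_{\ol{\rU}})\le b\lambda+5\varepsilon^{1/3}D.
\]
Apply the deficiency form of Hall's theorem, with $\lambda$ copies of each group. It assigns all but at most $5\varepsilon^{1/3}D$ messages of $\rW$ to groups that expose them under $\rQ$, with at most $\lambda$ messages per group. Do the same for $\rW'$ and $\rQ'$.

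Now send each group its part of $\rQ$ or of $\rQ'$, according to independent fair coins. Let $\xi_c$ count the assigned messages in $\rK_c$ whose group receives the tuple for their demand. All these messages are exposed, and
\[
\EE\,\xi_c\ge\tfrac12|(\rW\cup\rW')\cap\rK_c|-5\varepsilon^{1/3}D.
\]
A group that is assigned $a$ messages of $\rW\cap\rK_c$ and $a'$ messages of $\rW'\cap\rK_c$ contributes $(a-a')^2/4\le\lambda(a+a')/4$ to the variance of $\xi_c$. The variances thus sum to at most $\lambda D/2$. Some outcome of the coins therefore satisfies
\[
|\xi_c-\EE\,\xi_c|\le\sqrt{\lambda D/2}\le2\varepsilon^{1/3}D+\sqrt D
\]
for all $c$. Security for this outcome provides $\rW''$.
\end{proof}

To prove Theorem~\ref{thm:policy}(ii), let $\bar p$ be the midpoint of the two chosen points, and let $\rW,\rW'$ be disjoint sets that round them. Suppose $1/R\le1+\varepsilon$ with $0<\varepsilon\le1$. The set $\rW''$ of Lemma~\ref{lem:half} rounds some $p''\in\cP$, and
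\[
p''_c\ge\bar p_c-\eta\quad\forall c,\qquad\eta\coloneqq7\varepsilon^{1/3}+3/\sqrt D.
\]
Both vectors sum to $1$, so $\gamma\le\|p''-\bar p\|_\infty\le m\eta$. For $D\ge(6m/\gamma)^2$, this forces $\varepsilon\ge(\gamma/(14m))^3$, as claimed.

\section{Achievability Proofs}\label{sec:ach}

This section proves Theorem~\ref{thm:full} and then adapts the scheme to convex policies. Let $L=\lceil\log_qN\rceil$, regard each message as one element of $\FF\coloneqq\FF_{q^L}$, and fix distinct $\alpha_1,\dots,\alpha_N\in\FF$.

\subsection{Achievable Scheme}

The answers to an honest tuple will form a secret sharing of the demand. We first describe the sharing, and then the queries and answers that deliver it.

\subsubsection{The sharing}
A \emph{linear sharing} maps a secret $z\in\FF^D$ and uniformly random field symbols linearly to $N$ vector shares, from which $z$ can be recovered. We call the coordinates of $z$ \emph{slots}. We require that any $2T$ shares be jointly uniform for every $z$. For a set $\cS$ of servers, let $\pi(\cS)$ be the set of slots on which the distribution of their shares depends. Thus $\pi(\cS)=\emptyset$ if $|\cS|\le2T$. We will arrange that
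\begin{equation}\label{eq:budget}
|\pi(\cS)|\le D\,\frac{|\cS|-2T}{N-2T}\qquad\text{whenever }|\cS|>2T.
\end{equation}

Let $J\coloneqq\lfloor N/4\rfloor\ge2T$. The sharing consists of independently randomized blocks, each giving one symbol to every server. There are three kinds of block.

\emph{Blocks of type $j$, for $2T\le j<N$.} Choose $N-j$ servers, and make each the \emph{home} of one slot. Draw a uniform polynomial $f$ of degree less than $j$. Server $n$ gets $f(\alpha_n)$, plus the value of its slot if it is a home. The other $j$ symbols determine $f$, and hence all the slots. Any $j$ symbols are uniform, and a larger set of symbols depends only on the slots whose homes it contains. A \emph{batch} consists of $N$ blocks whose home sets are the cyclic shifts of one set. It has $N(N-j)$ slots, and each server is the home of a $1/N$ fraction of them.

\emph{Pair blocks.} Choose at most $J$ disjoint pairs of servers, and give each pair one slot. Draw a uniform polynomial $f$ of degree less than $2J$, and give server $n$ the symbol $f(\alpha_n)$. For a pair with slot value $z_i$, add a fresh uniform $\rho_i$ to one of its symbols and $z_i-\rho_i$ to the other. At least $2J$ servers are unpaired, so $f$ and all the slots can be recovered. Any $2J$ symbols are uniform, and a larger set depends only on the slots of the pairs it contains entirely.

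The pairs $\{n,n'\}$ with a given value of $n+n'$ modulo $N$ are disjoint, and there are at most $N/2\le3J$ of them. Hence a \emph{batch} of $3N$ pair blocks can carry exactly one slot for each of the $\binom N2$ pairs.

\emph{Additive blocks.} The $N$ symbols are uniform subject to their sum being the value of one slot. Any $N-1$ of them are uniform.

For each $j\in[2T:J-1]$, we allot a fraction
\[
\frac{2T}{j(j+1)}
\]
of the $D$ slots to blocks of type $j$. These weights have the shape of the soliton distribution~\cite{Luby}, and they sum to $1-2T/J$. We allot the remaining fraction $2T/J$ to pair blocks. Each allotment is rounded down to a whole number of batches. There are at most $N/4$ allotments, and a batch has fewer than $N^2$ slots, so fewer than $N^3/4$ slots are left over. These are placed in additive blocks.

\subsubsection{The queries}
The rest of the construction works for any linear sharing as defined above with $N>2T$, and for any family $\cF=\{\rW_j:j\in\mathbb{Z}_E\}$. For each $j$, fix a placement of the messages of $\rW_j$ in the $D$ slots. Let $\Lambda_j\in\FF^{D\times K}$ be the corresponding selection matrix. Below, $\tau$ ranges over the $T$-subsets of $[1:N]$.

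Let $\Omega$ be the finite set of all tuples $(j,(Z_\tau)_\tau)$ with $Z_\tau\in\FF^{D\times K}$ and $\sum_\tau Z_\tau=\Lambda_j$. Let $F$ be the free group with one generator $a_\tau$ for each $\tau$. It acts on $\Omega$ from the right, where $a_\tau$ is the permutation
\[
j\mapsto j+1,\qquad Z_\tau\mapsto Z_\tau+\Lambda_{j+1}-\Lambda_j,
\]
which leaves the other matrices unchanged. Fix $\omega\in\Omega$, and write $\omega g=(j(g),(Z_\tau(g))_\tau)$ for $g\in F$.

Let $F_0$ be the kernel of the action. It is normal and of finite index, and hence finitely generated. Let $F_\tau$ be generated by all the generators except $a_\tau$. Then $Z_\tau(g)$ depends only on the coset $gF_\tau$.

We need a finite quotient of $F$ in which any $N$ elements can be imitated in $F$ itself. Finite groups are used in a similar way to build acyclic hypergraph covers in~\cite{Otto}. We rely on the following result of~\cite[Theorem~3.3]{HL}, in the form stated in~\cite[Section~3.1]{EG}.

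\smallskip
\noindent\textbf{Herwig--Lascar theorem.}
\emph{Let $H_1,\dots,H_s$ be finitely generated subgroups of a free group $F$ of finite rank. Consider a finite system of equations of the forms $xH_i=gH_i$ and $xH_i=x'gH_i$, where $x,x'$ are unknowns and each $g\in F$ is a constant. If the system has no solution in $F$, then there are finite-index normal subgroups $\Delta_1,\dots,\Delta_s$ of $F$ such that it still has no solution when each $H_i$ is replaced by $\Delta_iH_i$.}

\begin{lemma}\label{lem:lift}
There is a finite-index normal subgroup $\Delta$ of $F$, contained in $F_0$, with the following property. For all $g_1,\dots,g_N\in F$, there are $h_1,\dots,h_N\in F$ such that $h_nF_0=g_nF_0$ for all $n$, and, for all $n,n',\tau$,
\[
g_n\Delta F_\tau=g_{n'}\Delta F_\tau\ \Longrightarrow\ h_nF_\tau=h_{n'}F_\tau.
\]
\end{lemma}

\begin{proof}
Consider the systems in unknowns $x_1,\dots,x_N$ that prescribe each coset $x_nF_0$ and impose some set of equations $x_nF_\tau=x_{n'}F_\tau$. There are finitely many such systems. Apply the theorem to each unsolvable one, and let $\Delta$ be the intersection of $F_0$ with all the normal subgroups obtained.

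Given $g_1,\dots,g_N$, the conditions required of $h_1,\dots,h_N$ form one of these systems. The $g_n$ solve it once every subgroup is multiplied by $\Delta$, and thus also once the subgroups are multiplied by any normal subgroups containing $\Delta$. Hence it is not one of the unsolvable systems.
\end{proof}

Let $\Gamma\coloneqq F/\Delta$. This group is finite, and $j(\cdot)$ and $Z_\tau(\cdot)$ are well defined on it. Let $\Gamma_\tau$ be the image of $F_\tau$, and let $\Gamma^{(n)}$ be generated by the images of the $a_\tau$ with $n\in\tau$. Note that
\begin{equation}\label{eq:knows}
\Gamma^{(n)}\subseteq\Gamma_\tau\qquad\text{whenever }n\notin\tau.
\end{equation}
The query set $\cQ_n$ is the set of left cosets of $\Gamma^{(n)}$. To retrieve $\rW_j$, the user draws $g\in\Gamma$ uniformly subject to $j(g)=j$, and sends $g\Gamma^{(n)}$ to server $n$.

\subsubsection{The answers}
The answers follow the share-conversion method of~\cite{CDI}, with cosets serving as the names of the keys. Let $\cC(z)$ be the affine space of all share vectors for the secret $z$. Let $\cC_\tau(z)$ consist of those that vanish on $\tau$. It is nonempty because the shares on $\tau$ are uniform, so we may fix linear maps $e_\tau$ with $e_\tau(z)\in\cC_\tau(z)$.

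The shared randomness consists of independent uniform keys: one key $\bS_0\in\cC(0)$, and one key $\bS_{\tau,c}\in\cC_\tau(0)$ for each $\tau$ and each left coset $c$ of $\Gamma_\tau$. For $g\in\Gamma$, define
\begin{equation}\label{eq:answer}
\bY(g)\coloneqq\bS_0+\sum_\tau\Big(e_\tau\big(Z_\tau(g)\bX\big)+\bS_{\tau,g\Gamma_\tau}\Big).
\end{equation}
On receiving $g\Gamma^{(n)}$, server $n$ returns the $n$th share $\bY(g)_n$. This is well defined. The terms with $n\in\tau$ vanish at position $n$, and the other terms are determined by the query because of~\eqref{eq:knows}.

\subsection{Proof of the Rate Bound}

All answers have the same length. A slot costs $N/(N-j)$ symbols in a block of type $j$, $6N/(N-1)<7$ symbols in a batch of pair blocks, and $N$ symbols in an additive block. Hence,
\[
\frac1R-1\le\sum_{j=2T}^{J-1}\frac{2T}{(j+1)(N-j)}+\frac{12T}{J}+\frac{N^4}{4D}.
\]
The sum equals
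\[
\frac{2T}{N+1}\sum_{j=2T}^{J-1}\Big(\frac1{j+1}+\frac1{N-j}\Big)\le\frac2\nu\Big(\ln\frac\nu8+\frac13\Big),
\]
which is at most $(2\ln\nu-3)/\nu$. The second term is at most $66/\nu$, since $N/J\le11/2$. The third is at most $1/(4\nu)$, since $D\ge N^5$. This proves~\eqref{eq:ach}.

\subsection{Proof of Correctness}

An honest user receives all of $\bY(g)$. Since $\sum_\tau Z_\tau(g)=\Lambda_{j(g)}$, linearity gives $\bY(g)\in\cC(\Lambda_{j(g)}\bX)$. The user therefore recovers the demand.

\subsection{Proof of Privacy}

Fix a set $\tau$ of $T$ servers. The map $g\mapsto ga_\tau$ is a bijection from $\{g\in\Gamma:j(g)=j\}$ to $\{g\in\Gamma:j(g)=j+1\}$. It preserves $g\Gamma^{(n)}$ for every $n\in\tau$. The queries to $\tau$ thus have the same joint distribution for $\rW_j$ and $\rW_{j+1}$, and hence for all demands.

\subsection{Proof of Security}

The following lemma limits what an arbitrary query tuple can expose. It holds for every family and every linear sharing as above. Let $\rW[\cS]$ denote the messages of $\rW$ that are placed in the slots $\pi(\cS)$.

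\begin{lemma}\label{lem:tree}
For every query tuple $\rQ$, there are demands $\rW^1,\dots,\rW^s\in\cF$ and sets of servers $\cS_1,\dots,\cS_s$, with $s\ge0$ and $|\cS_i|>2T$, such that
\begin{gather}
\sigma(\bA(\rQ))\subseteq\bigcup_{i=1}^s\rW^i[\cS_i],\label{eq:cover}\\
\sum_{i=1}^s\big(|\cS_i|-2T\big)\le N-2T.\label{eq:treecount}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: Passing to the free group.} Choose $g_n\in F$ whose image lies in the coset $\rQ_n$, and take $h_1,\dots,h_N$ from Lemma~\ref{lem:lift}. For $h\in F$, define $\widehat{\bY}(h)$ as in~\eqref{eq:answer}, but with an independent key for each $\tau$ and each coset $hF_\tau$ in $F$. Let $\widehat{\bA}=(\widehat{\bY}(h_n)_n)_{n\in[1:N]}$.

Since $h_nF_0=g_nF_0$, we have $Z_\tau(h_n)=Z_\tau(g_n)$. Thus $\bA(\rQ)$ and $\widehat{\bA}$ equal the same linear function of $\bX$, plus noise that is independent of $\bX$ and uniform on subspaces $\mathcal{N}$ and $\widehat{\mathcal{N}}$, respectively. By Lemma~\ref{lem:lift}, two servers that use the same key in $\bA(\rQ)$ also do so in $\widehat{\bA}$. Any values of the keys in $\widehat{\bA}$ can therefore be copied consistently to the keys in $\bA(\rQ)$, which shows that $\widehat{\mathcal{N}}\subseteq\mathcal{N}$. It follows that $\bA(\rQ)$ can be simulated from $\widehat{\bA}$ by adding independent uniform noise from $\mathcal{N}$. Hence $\sigma(\bA(\rQ))\subseteq\sigma(\widehat{\bA})$.

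\emph{Step 2: The distribution on a tree.} The Cayley graph of $F$ is a tree, in which the edge $\{h,ha_\tau\}$ has label $\tau$. The cosets of $F_\tau$ are the components left after deleting the edges labeled $\tau$.

Fix $\bX=x$, and build any finite subtree by starting from one vertex and attaching one leaf at a time. At the first vertex $h$, the key $\bS_0$ makes $\widehat{\bY}(h)$ uniform on $\cC(\Lambda_{j(h)}x)$. Suppose that $h'$ is attached to $h$ by an edge labeled $\tau$. The sums defining $\widehat{\bY}(h)$ and $\widehat{\bY}(h')$ differ only in the term for $\tau$. The key in that term is fresh, since $h'F_\tau$ contains no earlier vertex. We conclude the following.
\begin{itemize}
\item[$(*)$] Given the vectors at all earlier vertices, $\widehat{\bY}(h')$ is uniform among the vectors of $\cC(\Lambda_{j(h')}x)$ that agree with $\widehat{\bY}(h)$ on $\tau$.
\end{itemize}

\emph{Step 3: Pruning.} Take a finite subtree containing $h_1,\dots,h_N$. Let $\mathcal{O}_h=\{n:h_n=h\}$ be the positions observed at vertex $h$, so that $\sum_h|\mathcal{O}_h|=N$.

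Suppose that a leaf $h'$, joined to $h$ by an edge labeled $\tau$, has $|\mathcal{O}_{h'}|\le T$. Any $2T$ shares are uniform. By~$(*)$, the shares of $\widehat{\bY}(h')$ on $\mathcal{O}_{h'}\setminus\tau$ are therefore uniform and independent of the vectors at all other vertices, for every $x$. Its shares on $\mathcal{O}_{h'}\cap\tau$ equal those of $\widehat{\bY}(h)$. We may thus delete $h'$ and add $\mathcal{O}_{h'}\cap\tau$ to $\mathcal{O}_h$. This leaves the exposed set unchanged and does not increase $\sum_h|\mathcal{O}_h|$. Repeat until either one vertex remains or every leaf has more than $T$ observed positions.

\emph{Step 4: Counting.} For each remaining vertex $h$, let $\cS_h$ be the union of $\mathcal{O}_h$ and the labels of its remaining edges. By~$(*)$, the restrictions $\widehat{\bY}(h)_{\cS_h}$ can be generated one vertex at a time, using at $h$ only the distribution of the shares on $\cS_h$ of the secret $\Lambda_{j(h)}x$. These restrictions include all the observed shares. Hence every exposed message lies in some $\rW_{j(h)}[\cS_h]$. Vertices with $|\cS_h|\le2T$ contribute nothing, and listing the others gives~\eqref{eq:cover}.

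If one vertex remains, then~\eqref{eq:treecount} is immediate. Otherwise, let
\[
b_h\coloneqq|\mathcal{O}_h|+T(\deg h-2).
\]
Then $b_h\ge|\cS_h|-2T$, and $b_h\ge0$ by Step~3. In a tree, $\sum_h(\deg h-2)=-2$. Thus $\sum_hb_h\le N-2T$, which proves~\eqref{eq:treecount}.
\end{proof}

It remains to verify~\eqref{eq:budget} for our sharing. Let $k=|\cS|>2T$. The case $k=N$ is trivial, so assume $k<N$. Then the additive blocks contribute nothing to $\pi(\cS)$.

If $k\le2J$, only the blocks of types $j<k$ contribute, and
\[
\frac{|\pi(\cS)|}{D}\le\frac kN\sum_{j=2T}^{k-1}\frac{2T}{j(j+1)}=\frac{k-2T}{N}\le\frac{k-2T}{N-2T}.
\]
If $k>2J$, then
\begin{align*}
\frac{|\pi(\cS)|}{D}&\le\frac kN\Big(1-\frac{2T}J\Big)+\frac{2T}{J}\cdot\frac{k(k-1)}{N(N-1)}\\
&=\frac kN\Big(1-\frac{2T(N-k)}{J(N-1)}\Big)\\
&\le\frac kN\Big(1-\frac{2T(N-k)}{k(N-2T)}\Big)=\frac{k-2T}{N-2T},
\end{align*}
where the second inequality uses $k>2J$ and $N-2T\ge3N/4$.

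By~\eqref{eq:budget}, \eqref{eq:cover}, and~\eqref{eq:treecount}, no query tuple exposes more than $D$ messages. For the full family, this is the security condition, by Lemma~\ref{lem:basic}(c). The proof of Theorem~\ref{thm:full} is complete.

\subsection{Extension to Convex Policies}\label{sec:convex}

Let $D_0=N^5$ and $b=\lceil D/D_0\rceil-m$. Arrange the slots into $b$ \emph{bundles} of size $D_0$, with at most $mD_0$ slots remaining. Share each bundle independently by the sharing above, and put the remaining slots in additive blocks. The latter cost at most $mN^6\le D/N$ symbols, so
\begin{equation}\label{eq:ach2}
\frac1R\le1+\frac{2\ln\nu+65}{\nu}.
\end{equation}

Place each demand $\rW$ as follows. Set aside one message from each nonempty set $\rW\cap\rK_c$. The other messages of that set fill at least $|\rW\cap\rK_c|/D_0-1$ whole bundles. We can therefore fill all $b$ bundles so that each contains messages from a single class, and put the rest of $\rW$ in the remaining slots. If $\rW$ rounds $p$, then at most $Dp_c$ messages of class $c$ lie in bundles.

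Use the same construction of queries and answers. Correctness and privacy hold as before. Apply Lemma~\ref{lem:tree} to an arbitrary query tuple. If $s\le1$, the exposed set lies in one demand. Otherwise,~\eqref{eq:treecount} shows that no $\cS_i$ equals $[1:N]$, so only slots in bundles contribute to~\eqref{eq:cover}.

Let $\rW^i$ round $p^i\in\cP$, and let $\theta_i=(|\cS_i|-2T)/(N-2T)$. Applying~\eqref{eq:budget} to each bundle shows that at most $D\sum_i\theta_ip^i_c$ messages of class $c$ are exposed. Since $\sum_i\theta_i\le1$, this number is at most $\lfloor Dp_c\rfloor$, where
\[
p\coloneqq\frac{\sum_i\theta_ip^i}{\sum_i\theta_i}.
\]
By convexity, $p\in\cP$. The exposed set thus extends to a $D$-set that rounds $p$, and the scheme is secure. Combining~\eqref{eq:ach2} with Theorem~\ref{thm:conv} proves Theorem~\ref{thm:policy}(i).

\section{An Illustrative Example}

We illustrate the attack and the layering on an instance smaller than those covered by Theorem~\ref{thm:full}. Let $N=5$, $T=1$, $D=30$, and $K\ge90$, with all $30$-subsets permitted.

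Use one batch each of types $2$, $3$, and $4$. These have $15$, $10$, and $5$ slots, and every server is the home of $3$, $2$, and $1$ of them, respectively. For instance, one block of type $2$ is
\[
\big(f(\alpha_1)+z_1,\ f(\alpha_2)+z_2,\ f(\alpha_3)+z_3,\ f(\alpha_4),\ f(\alpha_5)\big),
\]
where $f$ is a uniform polynomial of degree at most $1$. Table~\ref{tab:ex} shows that~\eqref{eq:budget} holds, so the scheme is secure by Lemma~\ref{lem:tree}. It has $15$ blocks, and its rate is $30/75=2/5$.

\begin{table}[t]
\centering
\caption{Slots exposed by $k$ servers for $N=5$, $T=1$, $D=30$}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & Type 2 & Type 3 & Type 4 & Total & Bound~\eqref{eq:budget}\\
\hline\hline
3 & 9 & 0 & 0 & 9 & 10\\
\hline
4 & 12 & 8 & 0 & 20 & 20\\
\hline
5 & 15 & 10 & 5 & 30 & 30\\
\hline
\end{tabular}
\end{table}

To see why the more expensive types are needed, consider the attack of Lemma~\ref{lem:attack}. Take honest tuples $\rQ^0,\rQ^1,\rQ^2$ for three disjoint demands, with $\rQ^1_3=\rQ^0_3$ and $\rQ^2_1=\rQ^0_1$. Send $\rQ^1$ to Servers~1 and~2, $\rQ^2$ to Servers~3 and~4, and $\rQ^0$ to Server~5.

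In a block of type $2$, any three symbols and their slots satisfy one linear relation, with all coefficients nonzero. Write this relation for positions $\{1,2,3\}$ of $\rQ^1$, positions $\{1,3,4\}$ of $\rQ^2$, and positions $\{1,3,5\}$ of $\rQ^0$. The three relations involve only two symbols that the user did not request. Eliminating them leaves an equation in messages from all three demands. Over the batch, these equations expose $3\cdot9=27$ messages. With type $2$ alone, we would have $D=15$ and the scheme would be insecure. The other two batches raise $D$ to $30$ while adding nothing to what three servers expose.

The rate improves with $N$. For $T=1$, allot a fraction $2N/((N-2)j(j+1))$ of the slots to each type $j\in[2:N-1]$, and choose $D$ so that all batches are whole. Then~\eqref{eq:budget} holds with equality. For $N=100$, this gives a rate of about $0.848$, compared with the honest-user capacity of $0.99$.

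\section{Open Problems and Future Directions}

The bounds above leave open the $O(1)$ term in~\eqref{eq:cap}. They also leave open the capacity when $D$ is small compared with $N^5$, where~\eqref{eq:conv} still holds but may not be tight, and when $K<3D$, where three disjoint demands do not exist.

Our schemes are not designed to be practical. The group $\Gamma$ comes from an existence theorem, and the servers hold a key for each of many cosets. It is natural to ask whether the same rate can be achieved with short queries, and how much shared randomness it requires. By~\eqref{eq:area} and the proof of Theorem~\ref{thm:conv}, under the hypothesis of that theorem with $T=1$, at least $(2D/N)\ln(N/168)$ messages' worth is necessary. An honest user needs only $D/(N-1)$~\cite{IH}.

Theorem~\ref{thm:policy} concerns a fixed number of large classes. Lemmas~\ref{lem:half} and~\ref{lem:tree} apply to arbitrary families, and give a necessary condition and a sufficient condition for a high rate. A single combinatorial criterion for all families remains to be found.

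Finally, we have assumed one round, perfect security, and servers that follow the protocol. The attack of Lemma~\ref{lem:attack} relies on the servers being unable to compare their queries. It would be interesting to know how much interaction is needed to remove the logarithmic factor, and what happens when some servers reveal their keys to the user.

\end{document}
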